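# STABLE LOCAL DESCENT METHODS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which separable Banach spaces $X$ one autonomous rule, using only local information about the objective, minimizes all well-posed convex functions that are Lipschitz on bounded sets, and does so stably under small errors in position and velocity. For rules invariant under translations of the graph we find a necessary and sufficient condition: there is a monotone linear isomorphism of $X^*$ onto $X$ whose bilinear form is small on pairs of nearly undamped directions. This excludes $\ell^p$ and $L^p$ for $p\ne2$. If the rule must also produce regular (uniformly strict) descent fields, then $X$ is isomorphic to a Hilbert space. Without regularity it need not be: a damped Hamiltonian system solves the problem on the Kalton–Peck space. If invariance is dropped, an explicit first-order rule works on every separable Banach space.

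## 1. Introduction

A continuous descent method for a convex function $f$ on a Banach space $X$ is an equation $x'=Vx$ along whose solutions $f$ does not increase. Convergence for Baire generic fields $V$ was established in [17] for discrete time and in [1] for continuous time. Aizicovici, Reich and Zaslavski [2] then proved that uniformly convergent fields which are Lipschitz on bounded sets tolerate small perturbations. These theorems need no geometric assumption on $X$. However, they concern a fixed $f$ and do not say how to compute $V$ from it. The obvious convergent field, $Vx=\bar x-x$, involves the unknown minimizer $\bar x$.

In Hilbert space one has the subgradient flow [4]. Its non-Euclidean versions can fail on nonsmooth functions, as the finite-dimensional counterexamples for sign descent [11] and Muon [16] show. Known remedies introduce an auxiliary state [11, 12] or depend on the position, as mirror descent does [14]. Here we characterize the separable spaces on which the subgradient flow has a stable substitute with neither feature.

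Throughout, $X$ is a real separable Banach space and $B(r)=\{x\in X:\|x\|\le r\}$. Let $\mathcal C$ be the class of convex functions $f:X\to\mathbb R$ which are Lipschitz on bounded sets and satisfy the three conditions of [2]:

C(i) $f(x)\to\infty$ as $\|x\|\to\infty$;

C(ii) $f$ attains its infimum at a point $\bar x$;

C(iii) every minimizing sequence converges to $\bar x$ in norm.

We write $\partial f$ for the subdifferential and $f^0(x,u)=\max_{g\in\partial f(x)}\langle g,u\rangle$ for the directional derivative.

**Definition 1.1.** A *method* on $X$ is a family $(V_f)_{f\in\mathcal C}$ of mappings $V_f:X\to X$, each bounded on bounded sets. It is

- *local* if $V_fx=V_{\tilde f}x$ whenever $f=\tilde f$ near $x$;
- *invariant* if $V_{\tilde f}(x+z)=V_fx$ whenever $\tilde f=f(\cdot-z)+c$ with $z\in X$, $c\in\mathbb R$;
- a *descent method* if $f^0(x,V_fx)\le0$ for all $f$ and $x$;
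- *regular* (cf. [17]) if, for all $f\in\mathcal C$ and $R,\alpha>0$,
$$\sup\{f^0(x,V_fx):x\in B(R),\ f(x)\ge f(\bar x)+\alpha\}<0.$$

No continuity or measurability is assumed, and a local method may use the whole germ of $f$.

We call $x$ an *affine point of $f$ with gradient* $g\in X^*$ if $f-g$ is constant near $x$. Every $g\neq0$ occurs in this way, for instance for $f=\max\{g,\frac12\|g\|\,\|\cdot\|\}$. For a local invariant method, the vector $\Phi g=-V_fx$ at such a point depends only on $g$. We call $\Phi:X^*\setminus\{0\}\to X$ the *symbol* of the method.

**Definition 1.2.** A curve $x\in W^{1,1}(0,T;X)$ is a *$\delta$-trajectory* of $V_f$ if for a.e. $t$ there is $y(t)\in X$ with
$$\|y(t)-x(t)\|<\delta,\qquad \|x'(t)-V_fy(t)\|<\delta. \tag{1.1}$$
A method is *stable* if for all $f\in\mathcal C$ and $n,\epsilon>0$ there are $\delta,R,T_0>0$ such that every $\delta$-trajectory with $\|x(0)\|\le n$ stays in $B(R)$ and satisfies $\|x(t)-\bar x\|\le\epsilon$ whenever $T_0\le t\le T$.

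This strengthens the property studied in [2] in two ways: the perturbed motion need not decrease $f$, and the field may be evaluated at a slightly wrong point. For Lipschitz fields the second error is absorbed in the velocity error. For discontinuous fields it is customary to include it (cf. [5]), and it makes Euler polygons with small steps into $\delta$-trajectories. All our results refer to this notion of stability.

For a bounded linear operator $A:X^*\to X$, put
$$a(g,h)=\langle g,Ah\rangle,\qquad q(g)=a(g,g).$$

**Definition 1.3.** The operator $A$ is *admissible* if

(A1) $A$ is bijective;

(A2) $q(g)\ge0$ for all $g\in X^*$;

(A3) $a(g_k,h_k)\to0$ whenever $\{g_k\}$ and $\{h_k\}$ are bounded and $q(g_k)+q(h_k)\to0$.

The operator need not be symmetric. Our main result is the following.

**Theorem 1.4.** *Let $\dim X\ge3$. A mapping $\Phi:X^*\setminus\{0\}\to X$ is the symbol of a stable local invariant method if and only if*

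*(a) $\Phi g=\lambda(g)Ag$, where $A$ is admissible and $\lambda(g)>0$; and*

*(b) $\Phi$ is bounded on bounded sets, and $\inf\{\|\Phi g\|:r\le\|g\|\le s\}>0$ whenever $0<r<s$.*

*If (a) and (b) hold and we set $\Phi0=0$, then every method with $V_fx\in-\Phi(\partial f(x))$ for all $f$ and $x$ is stable. This last assertion holds in every dimension.*

**Theorem 1.5.** *(i) The space $X$ carries a stable local invariant method if and only if there is an admissible operator $A:X^*\to X$. The method can then be chosen to be a descent method.*

*(ii) Such a space is superreflexive and isomorphic to its dual. It has no complemented subspace isomorphic to $\ell^p$, $1\le p<\infty$, $p\ne2$.*

*(iii) The space $X$ carries a regular stable local invariant method if and only if it is isomorphic to a Hilbert space.*

Thus there is no stable local invariant method on $c_0$ or $C[0,1]$, nor on $\ell^p$, $L^p(0,1)$ or $\ell^p\oplus\ell^{p'}$ for $1<p<\infty$, $p\neq2$. One might expect that only Hilbert spaces remain. This is false.

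**Theorem 1.6.** *Let $\omega$ be a bounded alternating bilinear form on $X$ such that $z\mapsto\omega(z,\cdot)$ is a bijection of $X$ onto $X^*$. Suppose that a closed subspace $H$, isomorphic to a Hilbert space, satisfies*
$$H=\{z\in X:\omega(w,z)=0\text{ for all }w\in H\}.$$
*Then $X$ carries a stable local invariant descent method. In particular, this holds for the Kalton–Peck space $Z_2$, which is not isomorphic to a Hilbert space.*

The elements of $Z_2$ are pairs $(u,v)$ of sequences. At points of differentiability the method reads
$$v_i'=\frac{\partial f}{\partial u_i},\qquad u_i'=-\frac{\partial f}{\partial v_i}-\frac{\partial f}{\partial u_i}. \tag{1.2}$$
Damped Hamiltonian systems are familiar in optimization (see, e.g., [13]), where the momentum is an auxiliary variable. In (1.2) the space $X$ itself is the phase space, and $f$ is an arbitrary, possibly nonsmooth, member of $\mathcal C$.

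Finally, the geometric obstruction disappears once an origin may be singled out. Since $X$ is separable, there are a Hilbert space $H$ and a bounded operator $J:H\to X$ with dense range.

**Theorem 1.7.** *For any such $J$, every method of the form*
$$V_fx=-JJ^*g-\langle g,x\rangle x,\qquad g=g_f(x)\in\partial f(x), \tag{1.3}$$
*is stable. If $g$ minimizes $|J^*g|^2+\langle g,x\rangle^2$ over $\partial f(x)$, then (1.3) is a local descent method. Hence every separable Banach space carries a stable local descent method.*

The first term of (1.3) is a Sobolev gradient in the sense of Neuberger [15]. The second provides uniformity on bounded sets of $X$ and tolerance of errors outside the range of $J$.

Section 2 collects auxiliary results. Theorem 1.4 is proved in Sections 3 and 4, Theorems 1.5 and 1.6 in Section 5, and Theorem 1.7 in Section 6.

## 2. Auxiliary results

If $q\ge0$, then $\sqrt q$ is a continuous Hilbertian seminorm on $X^*$, and the Cauchy–Schwarz inequality gives
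$$|a(g,h)+a(h,g)|\le2\sqrt{q(g)q(h)}. \tag{2.1}$$

Our test functions will be suprema of equi-Lipschitz families. If, at a point $x$, one affine member of such a family exceeds all the others by a fixed positive amount, then $x$ is an affine point of the supremum.

Call a set $G\subset X^*\setminus\{0\}$ *large* if it has a bounded subset $G_0$ such that, for some $c>0$,
$$\sup_{g\in G_0}\langle g,x\rangle\ge c\|x\|\quad\text{for all }x\in X.$$

**Lemma 2.1.** *If $G$ is large, then there are $f\in\mathcal C$ with $\bar x=0$ and $\rho>0$ such that the affine points of $f$ with gradient in $G$ are dense in $X\setminus B(\rho)$.*

*Proof.* Let $\sigma(x)=\sup_{g\in G_0}\langle g,x\rangle$ and let $\{z_k\}$ be dense in $X$. Choose $g_k\in G_0$ with $\langle g_k,z_k\rangle>\sigma(z_k)-1/(2k)$, and put
$$\varphi(x)=\sup_k\,(\langle g_k,x\rangle+1/k).$$
Then $\varphi>\sigma+1/(2k)$ near $z_k$. In that neighborhood $\varphi$ is therefore the maximum of its first $2k$ terms, so it is locally affine off finitely many hyperplanes. By density, $\varphi\ge\sigma$ everywhere. Since $\varphi(0)=1$, the function $f=\max\{\varphi,\,1+c\|\cdot\|/2\}$ belongs to $\mathcal C$ and has $\bar x=0$. It equals $\varphi$ outside $B(2/c)$. ∎

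**Lemma 2.2.** *Let $w_k\to0$ weak\* in $X^*$, let $c=\inf\|w_k\|>0$, and let $h\in X^*$. After passing to a subsequence, there is a bounded sequence $\{x_k\}\subset X$ with*
$$\langle w_k,x_k\rangle=1,\qquad\langle h,x_k\rangle=0,\qquad|\langle w_l,x_k\rangle|\le\tfrac12\quad(l\ne k).$$

*Proof.* If $E\subset X^*$ is a finite-dimensional subspace, then $\liminf\operatorname{dist}(w_k,E)\ge c/2$. Otherwise, along a subsequence, $\|w_k-e_k\|\le c'<c/2$ with $e_k\to e$ in $E$. Then $\|e\|\ge c-c'$, whereas weak\* lower semicontinuity gives $\|e\|\le c'$.

The distance from $w_k$ to $E$ is the norm of $w_k$ on the annihilator of $E$ in $X$. Suppose that $w_j,x_j$ have been selected for $j<k$, and let $E=\operatorname{span}\{h,w_1,\dots,w_{k-1}\}$. Take $w_k$ so far out that $\operatorname{dist}(w_k,E)>c/3$ and $|\langle w_k,x_j\rangle|\le1/2$ for $j<k$. Then choose $x_k\in B(3/c)$ annihilated by $E$, with $\langle w_k,x_k\rangle=1$. ∎

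**Lemma 2.3.** *Let $\{g_k\}\subset X^*\setminus\{0\}$ be bounded. After passing to a subsequence, there are $f\in\mathcal C$ with $\bar x=0$ and a bounded sequence $\{x_k\}$ such that $x_k$ is an affine point of $f$ with gradient $g_k$. If $\inf\|g_k\|>0$, then we may also arrange that $\inf\|x_k\|>0$.*

*Proof.* Constant sequences were dealt with in Section 1. We may therefore assume that the $g_k$ are distinct and converge weak\* to some $g$, and that one of the following cases occurs.

*Case 1: $r_k=\|g_k\|\to0$.* We may assume that $r_{k+1}\le r_k/8$. Choose $x_k$ with $\|x_k\|=4^{-k}$ and $\langle g_k,x_k\rangle>4^{-k}r_k/2$. Put
$$f(x)=\sup_l\max\Big\{\langle g_l,x\rangle-4^{-l-1}r_l,\ \frac{r_l}{8}\big(\|x\|-4^{-l-1}\big)\Big\}.$$
Then $f(0)=0$, and the radial terms show that $f\in\mathcal C$. At $x_k$ the $k$th affine term exceeds $4^{-k}r_k/4$, while all other terms are at most $4^{-k}r_k/8$.

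*Case 2: $\inf\|g_k\|>0$ and $g=0$.* Take $x_k$ from Lemma 2.2 with $w_k=g_k$ and $h=0$. Put $f=\max\{\nu\|\cdot\|,\sup_lg_l\}$, where $0<\nu\sup\|x_k\|\le1/2$.

*Case 3: $g\ne0$.* We may assume that $\langle g_k,u\rangle\ge1$ for some $u\in X$ and all $k$. By Baire's theorem there is $z\in X$ for which the numbers $s_k=\langle g_k,z\rangle$ are distinct. We may assume that they are strictly monotone. Put $x_k=u+s_kz$, choose $\nu$ as in Case 2, and let
$$f(x)=\max\Big\{\nu\|x\|,\ \sup_l\big(1+\langle g_l,x-u\rangle-s_l^2/2\big)\Big\}.$$
At $x_k$ the $l$th affine term equals $1+s_k^2/2-(s_k-s_l)^2/2$, and $\inf_{l\ne k}|s_k-s_l|>0$.

In Cases 2 and 3, $f$ is Lipschitz, $f(0)=0$ and $f(x_k)\ge1$. Hence $\inf\|x_k\|>0$. ∎

The next proposition produces the operator $A$. The use of projective geometry to obtain a bilinear form on a Banach space goes back to Kakutani and Mackey [8].

**Proposition 2.4.** *Let $\dim X\ge3$ and let $\Phi:X^*\setminus\{0\}\to X$ satisfy $\langle g,\Phi g\rangle\ge0$. Assume that none of the sets*
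$$G_\psi=\{g\ne0:\langle\psi,\Phi g\rangle\le0\},\qquad\psi\in X^*\setminus\{0\},$$
*is large. Then $\Phi g=\lambda(g)Ag$ with $\lambda(g)>0$, where $A:X^*\to X$ is bounded, linear and injective, has dense range, and satisfies $A^*(X^*)\subset X$.*

*Proof. Step 1.* We show that for each $\psi\ne0$ there is a unit vector $u(\psi)\in X$ such that
$$\langle g,u(\psi)\rangle>0\Rightarrow\langle\psi,\Phi g\rangle>0,\qquad \langle g,u(\psi)\rangle<0\Rightarrow\langle\psi,\Phi g\rangle<0. \tag{2.2}$$

Let $K_m^\pm$ be the weak\* closed convex hull of $\{0\}\cup\{g\in G_{\pm\psi}:\|g\|\le m\}$. The sets $K^\pm=\bigcup_m mK_m^\pm$ are convex cones which together cover $X^*$. If $K^+=X^*$, then Baire's theorem, applied to the sets $m(K_m^+\cap-K_m^+)$, shows that some $K_m^+$ contains a ball about $0$. This would make $G_\psi$ large. Hence $K^+\ne X^*$, and likewise $K^-\ne X^*$.

By Baire's theorem again, one of the two cones has an interior point. By symmetry we may assume that it is $K^+$. Then there is a unit vector $u\in X^{**}$ with $u\le0$ on $K^+$. The proper convex cone $K^-$ contains the half-space $\{u>0\}$, so $u\ge0$ on $K^-$. This gives (2.2) for $u$.

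It follows that $K_1^+=\{g:\|g\|\le1,\ u(g)\le0\}$. The unit ball of $\ker u$ is therefore the weak\* closed set $K_1^+\cap-K_1^+$. By the Krein–Šmulian theorem, $u\in X$.

The unit vector in (2.2) is unique. Consequently $u(t\psi)=\operatorname{sign}(t)\,u(\psi)$ for $t\ne0$.

*Step 2.* We record the following consequence of (2.2).

(∗) Suppose that some $g\in X^*$ is positive at $u(\psi_1),\dots,u(\psi_m)$, and let $\psi=\sum t_i\psi_i$, with $t_i\ge0$ not all zero. Then $\psi\ne0$ and $u(\psi)\in\operatorname{span}\{u(\psi_i)\}$.

Indeed, every such $g$ satisfies $\langle\psi,\Phi g\rangle>0$, and hence $\langle g,u(\psi)\rangle\ge0$. Any functional vanishing at all the $u(\psi_i)$ may be added to $g$, so it must vanish at $u(\psi)$.

Let $F\subset X^*$ be a subspace of finite dimension $m$, and let $U(F)$ be the span of $u(F\setminus\{0\})$. Applying (∗) with all choices of signs, we see that functionals with linearly independent images are linearly independent. Hence $\dim U(F)\le m$.

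Suppose that $\psi_k\to\psi$ in $F\setminus\{0\}$ and $u(\psi_k)\to v$. By (2.2), $\langle g,u(\psi)\rangle>0$ implies $\langle g,v\rangle\ge0$, so $v=u(\psi)$. Since the unit sphere of $U(F)$ is compact, $u$ is continuous on $F\setminus\{0\}$.

As $u$ is odd, the Borsuk–Ulam theorem gives $\dim U(F)=m$. It also shows that $u$ maps $F\setminus\{0\}$ onto the unit sphere of $U(F)$. Indeed, if $\pm v$ were omitted, we would obtain a nonvanishing odd continuous map into $U(F)/\mathbb Rv$.

*Step 3.* We show that linearly independent $\psi_1,\psi_2$ have linearly independent images. If not, we may assume that $u(\psi_1)=u(\psi_2)=v$. Let $F_0=\operatorname{span}\{\psi_1,\psi_2\}$, and let $F\supset F_0$ be three-dimensional.

Consider any two-dimensional subspace $P\ne U(F_0)$ of $U(F)$ containing $v$. By Step 2, some $\psi\in F$ satisfies $u(\psi)\in P\setminus\mathbb Rv$. Necessarily $\psi\notin F_0$. By (∗), the open cone in $F$ generated by $\psi_1,\psi_2,\psi$ is mapped into $P$. By continuity at $\psi$, the set $F\cap u^{-1}(P\setminus\mathbb Rv)$ has nonempty interior in $F$. These sets are pairwise disjoint and there are uncountably many of them, which is impossible.

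*Step 4.* Thus $u$ induces an injection of the projective space of $X^*$ into that of $X$ which maps lines onto lines. Its image is the projective space of a linear subspace of $X$. By the fundamental theorem of projective geometry [3, Chapter III], a bijection with this property between the projective spaces of real vector spaces of dimension at least three is induced by a linear bijection.

Hence there is a linear injection $\Lambda:X^*\to X$ with $u(\psi)=\pm\Lambda\psi/\|\Lambda\psi\|$. By continuity on two-dimensional subspaces the sign is constant, and we may take it to be positive.

Fix $g\ne0$. By (2.2), the linear form $\psi\mapsto\langle\psi,\Phi g\rangle$ is positive wherever the linear form $\psi\mapsto\langle g,\Lambda\psi\rangle$ is positive. So the latter equals $c(g)$ times the former, with $c(g)\ge0$. Put $Ag=c(g)\Phi g$ and $A0=0$. Then
$$\langle\psi,Ag\rangle=\langle g,\Lambda\psi\rangle\qquad(g,\psi\in X^*).$$
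Therefore $A$ is linear, it is bounded by the closed graph theorem, and $A^*=\Lambda$. Its range is dense because $\Lambda$ is injective. Clearly $q\ge0$.

If $Ag=0$, then (2.1) shows that $g$ vanishes on the range of $A$, so $g=0$. Hence $c(g)>0$ for all $g\ne0$, and we take $\lambda=1/c$. ∎

We turn to the tools for proving stability. For $f\in\mathcal C$, $R>\|\bar x\|$ and $\alpha>0$, put
$$D=\{z\in B(R):f(z)\ge f(\bar x)+\alpha\}.$$

**Lemma 2.5.** *A method is stable if, for all such $f,R,\alpha$, there are $\delta,\gamma>0$ such that every $\delta$-trajectory $x:[0,T]\to D$ satisfies*
$$f(x(T))\le f(x(0))+\alpha-\gamma T. \tag{2.3}$$

*Proof.* To simplify notation, let $f(\bar x)=0$. Given $n$ and $\epsilon$, choose $\alpha\in(0,1)$ such that $f(z)\le2\alpha$ implies $\|z-\bar x\|\le\epsilon$. Let $b=\sup_{B(n)}f$, and choose $R$ with $\{f\le b+2\}\subset B(R-1)$.

Consider a $\delta$-trajectory which starts in $B(n)$ and stays in $B(R)$ up to time $t$. If $f(x(t))>\alpha$, let $[s,t]$ be the longest interval on which $f\circ x\ge\alpha$. Either $s=0$ or $f(x(s))=\alpha$. By (2.3), in all cases
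$$f(x(t))\le\max\{2\alpha,\ b+\alpha-\gamma t\}.$$
So the trajectory never leaves $B(R-1)$, and we may take $T_0=b/\gamma$. ∎

For each $y\in X$, the pairs $(x,x')$ satisfying (1.1) form an open subset of the separable space $X\times X$. Countably many of these sets have the same union as all of them. We may therefore always assume that $y(\cdot)$ is measurable and countably valued.

Let $L>0$ be a Lipschitz constant of $f$ on $B(R+2)$. Suppose that $x$ is a $\delta$-trajectory in $B(R)$, $\delta\le1$, and $g(t)\in\partial f(y(t))$. Then $\|g(t)\|\le L$, and the inequality
$$f(z)\ge f(x(t))+\langle p(t),z-x(t)\rangle-\eta\qquad(z\in B(R),\ \text{a.e. }t) \tag{2.4}$$
holds with $p=g$ and $\eta=2L\delta$.

For a bounded, strongly measurable function $p$ on $[0,T]$ and $\tau>0$, define
$$p_\tau(t)=\frac1\tau\int_0^te^{-(t-s)/\tau}p(s)\,ds.$$
Then
$$p_\tau(0)=0,\qquad\tau p_\tau'=p-p_\tau,\qquad\|p_\tau\|_\infty\le\|p\|_\infty. \tag{2.5}$$

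**Lemma 2.6.** *Let $x\in W^{1,1}(0,T;X)$ take values in $B(R)$, with $\|x'\|\le M$ a.e. Let a bounded, strongly measurable $p$ satisfy (2.4). Then, for every $\tau>0$,*
$$f(x(T))-f(x(0))\le\int_0^T\langle p,(x')_\tau\rangle\,dt+\frac{\eta T}{\tau}+LM\tau.$$

*Proof.* Integration by parts gives
$$m(t):=x(t)-\tau(x')_\tau(t)=e^{-t/\tau}x(0)+x_\tau(t).$$
This is an average of $x$ with respect to a probability measure on $[0,t]$. The same average of $\phi=f\circ x$ is $\phi-\tau(\phi')_\tau$. By Jensen's inequality and (2.4),
$$\tau(\phi')_\tau\le f(x)-f(m)\le\tau\langle p,(x')_\tau\rangle+\eta.$$
Divide by $\tau$ and integrate. By (2.5),
$$\int_0^T(\phi')_\tau\,dt=\phi(T)-\phi(0)-\tau(\phi')_\tau(T),$$
and $|(\phi')_\tau|\le LM$. ∎

## 3. Proof of Theorem 1.4: necessity

Let $\Phi$ be the symbol of a stable local invariant method.

*Step 1: the symbol is linear up to a positive factor.* Suppose that $\langle g,\Phi g\rangle<0$. Put $v=-\Phi g$ and $f=\max\{g,\nu\|\cdot\|\}$, where $0<\nu\|v\|<\langle g,v\rangle$. Then $x(t)=(1+t)v$ is an unbounded exact trajectory, contrary to stability. So $\langle g,\Phi g\rangle\ge0$.

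Next suppose that $G_\psi$ is large, with $\|\psi\|=1$. As in the counterexamples of [11], we use a linear functional which the method cannot decrease. Take $f$ and $\rho$ from Lemma 2.1, and a point $x_0$ with $\langle\psi,x_0\rangle>\rho+1$. Let $\delta\le1$, $R$ and $T_0$ correspond to $n=\|x_0\|$ and $\epsilon=1$. Let $M>0$ bound $\|V_f\|$ on $B(R+1)$.

We construct a polygon starting at $x_0$. At the vertex $x_j$, choose an affine point $y_j$ with gradient in $G_\psi$ and $\|y_j-x_j\|<\delta/2$. Then move with velocity $V_fy_j$ for time $\delta/(2M)$. By induction, the polygon is a $\delta$-trajectory, it stays in $B(R)$, and $\psi$ does not decrease along it. Thus the construction continues indefinitely and $\|x(t)\|>\rho+1$ for all $t$, a contradiction.

Proposition 2.4 now gives $\Phi g=\lambda(g)Ag$, and (A2) holds.

*Step 2: condition (b).* If $\{g_k\}$ is bounded and $\|\Phi g_k\|\to\infty$, then Lemma 2.3 gives a function $f$ for which $V_f$ is unbounded on a bounded set. This is excluded by Definition 1.1.

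If $r\le\|g_k\|\le s$ and $\Phi g_k\to0$, take $f$ and $x_k$ from the same lemma. For every $\delta>0$, the constant curve $x_k$ is a $\delta$-trajectory when $k$ is large. The points $x_k$ are bounded and bounded away from $\bar x$, so this contradicts stability.

*Step 3: condition (A1).* Suppose that $\|w_k\|=1$ and $Aw_k\to0$. By (2.1), $\langle w_k,Ah\rangle\to0$ for every $h$. Since the range of $A$ is dense, $w_k\to0$ weak\*.

Fix $h$ with $\|h\|=2$, take $x_k$ from Lemma 2.2, and let $0<\nu\sup\|x_k\|\le1/2$. Put
$$f(x)=\max\Big\{\nu\|x\|,\ |\langle h,x\rangle|+\sup_l\langle w_l,x\rangle\Big\}.$$
Then $f\in\mathcal C$, $\bar x=0$ and $\|x_k\|\ge1$. Let $\delta$ correspond to $n=\sup\|x_k\|$ and $\epsilon=1/2$.

Near $x_k$ we have $f=w_k+|h|$. Hence there are affine points $y_k^\pm$ within $\delta/2$ of $x_k$ with gradients $w_k\pm h$. The numbers $\lambda_k^\pm=\lambda(w_k\pm h)$ are bounded, by (b) and because $A(w_k\pm h)\to\pm Ah\ne0$. With $\theta_k^\pm=\lambda_k^\mp/(\lambda_k^++\lambda_k^-)$, we obtain
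$$v_k:=\theta_k^+V_fy_k^++\theta_k^-V_fy_k^-=-\frac{2\lambda_k^+\lambda_k^-}{\lambda_k^++\lambda_k^-}Aw_k\to0.$$

Fix $k$ with $\|v_k\|<\delta$. Starting at $x_k$, alternate the velocities $V_fy_k^\pm-v_k$ for times $\theta_k^\pm\tau$. For small $\tau$ this is a periodic $\delta$-trajectory through $x_k$, a contradiction.

So $A$ is bounded below. Having dense range, it is bijective. Then $A^*$ maps $X^*$ onto $X^{**}$. Since $A^*(X^*)\subset X$, the space $X$ is reflexive.

*Step 4: condition (A3).* Suppose that (A3) fails. After passing to a subsequence and rescaling, there are bounded sequences with
$$q(g_k)\to0,\qquad q(h_k)\to0,\qquad a(g_k,h_k)\to1. \tag{3.1}$$
We may assume that $g_k\to g$ and $h_k\to h$ weakly. By weak lower semicontinuity, $q(g)=q(h)=0$. If $a(g,h)\ne0$, then the constant sequences $g$ and $h/a(g,h)$ satisfy (3.1). Otherwise $g_k-g$ and $h_k-h$ satisfy it. Thus we may assume that the two sequences are either both constant or both weakly null.

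In the second case, pass to a subsequence such that
$$|a(p,p')|\le1/8\quad\text{for }p\in\{g_l,h_l\},\ p'\in\{g_k,h_k\},\ l\ne k.$$
In both cases put
$$z_k(r,s)=rAh_k-sAg_k,\qquad |r|,|s|\le2,$$
and choose $\nu>0$ with $\nu\|z_k(r,s)\|\le1/2$ for all $k,r,s$. The function
$$f(x)=\max\Big\{\nu\|x\|,\ \sup_l|\langle g_l,x\rangle|,\ \sup_l|\langle h_l,x\rangle|\Big\}$$
is an equivalent norm. In the constant case we count the single pair only once.

By (2.1), $a(h_k,g_k)\to-1$. Hence, uniformly in $r$ and $s$,
$$\langle g_k,z_k(r,s)\rangle=r+o(1),\qquad\langle h_k,z_k(r,s)\rangle=s+o(1).$$
All other terms in the definition of $f$ are at most $1/2$ at $z_k(r,s)$. In particular, for large $k$ the closed curves
$$\Gamma_k=\{z_k(r,s):\max(|r|,|s|)=1\}$$
are uniformly bounded and uniformly bounded away from $\bar x=0$.

Given $\delta>0$, choose $\rho\in(0,1)$ with $\rho\|Ag_k\|<\delta$ and $\rho\|Ah_k\|<\delta$ for all $k$. For large $k$ and $|r|,|s|\le1$, the points $z_k(\pm(1+\rho),s)$ and $z_k(r,\pm(1+\rho))$ are affine points with gradients $\pm g_k$ and $\pm h_k$, respectively.

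A $\delta$-trajectory may therefore move along the sides $r=\pm1$ of $\Gamma_k$ with $s'=\pm\lambda(\pm g_k)$, and along the sides $s=\pm1$ with $r'=\mp\lambda(\pm h_k)$. These four motions form a periodic orbit. As $\delta$ is arbitrary, this contradicts stability. ∎

## 4. Proof of Theorem 1.4: sufficiency

Assume (a) and (b), and let $V_fx\in-\Phi(\partial f(x))$. The dimension of $X$ plays no role here. We verify the hypothesis of Lemma 2.5. Fix $f,R,\alpha$, and let $D$ and $L$ be as in Section 2.

By an *$\eta$-curve* we mean a curve $x\in W^{1,1}(0,T;X)$ with values in $D$ such that $p=-A^{-1}x'$ satisfies $\|p\|\le2L$ and (2.4).

*Step 1: reduction to $\eta$-curves.* Let $x$ be a $\delta$-trajectory in $D$, and let $g(t)\in\partial f(y(t))$ be the subgradient used by the method. For small $\delta$ we have $f(y(t))\ge f(\bar x)+\alpha/2$, and so
$$\frac{\alpha}{2(2R+1)}\le\|g(t)\|\le L.$$
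By (A1) and (b), $0<\lambda_0\le\lambda(g(t))\le\lambda_1$, with constants independent of $x$ and $\delta$.

Introduce the new time $\int_0^t\lambda(g(s))\,ds$. In this time $x'=-Ap$, where $\|p-g\|\le\delta\|A^{-1}\|/\lambda_0$. Given $\eta>0$, we thus obtain an $\eta$-curve of duration at least $\lambda_0T$, provided that $\delta$ is small. It suffices to prove (2.3) for $\eta$-curves, for some $\eta,\gamma>0$.

We use (A3) in the following form. For every $\beta>0$ there is $C_\beta>0$ such that
$$|a(g,h)|\le\beta+C_\beta\big(q(g)+q(h)\big)\qquad(\|g\|,\|h\|\le4L). \tag{4.1}$$
Indeed, pairs violating this with $C_\beta=1,2,\dots$ would contradict (A3).

*Step 2: an energy inequality.* We claim that for all $T_1,\sigma>0$ there is $\eta>0$ with the following property. For every $\eta$-curve of duration $T\le T_1$ there is $\tau\in(0,\sigma]$ such that
$$f(x(T))-f(x(0))\le\sigma-\int_0^Tq(p_\tau)\,dt. \tag{4.2}$$

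Below, $C$ denotes constants depending only on $\|A\|$, $L$ and $T_1$. By Lemma 2.6,
$$f(x(T))-f(x(0))\le-\int_0^Tq(p_\tau)\,dt-\int_0^Ta(p-p_\tau,p_\tau)\,dt+\frac{\eta T_1}{\tau}+C\tau. \tag{4.3}$$
The second integral has no sign, because $A$ is not symmetric. We look for a scale $\tau$ at which it is small.

Let $\kappa\in(0,1)$, and put $\tau_j=\kappa^j$, $p_j=p_{\tau_j}$ and $d_j=p_{j+1}-p_j$. For $j\ge1$,
$$a(p-p_j,p_j)=a(p-p_{j+1},p_j)+a(d_j,p_{j-1})+a(d_j,d_{j-1}). \tag{4.4}$$
By (2.5),
$$p-p_{j+1}=(\tau_{j+1}p_{j+1})',\qquad d_j=(\tau_jp_j-\tau_{j+1}p_{j+1})',\qquad\|p_j'\|\le4L/\tau_j.$$
Integration by parts shows that the integrals of the first two terms on the right of (4.4) are at most $C\kappa$ in absolute value.

For the third term, extend $p$ by zero to $\mathbb R$ and regard it as a function with values in the Hilbert space generated by $\sqrt q$. The Fourier multiplier of $p\mapsto p_j$ is $\mu_j(\xi)=(1+i\tau_j\xi)^{-1}$. For fixed $\xi$, these numbers move monotonically along a semicircle of diameter one. Hence $\sum_j|\mu_{j+1}(\xi)-\mu_j(\xi)|^2\le\pi/2$. By Plancherel's theorem,
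$$\sum_{j\ge0}\int_0^Tq(d_j)\,dt\le\frac\pi2\int_0^Tq(p)\,dt\le C.$$

Thus, for any $N$, some $j\in\{1,\dots,N\}$ satisfies
$$\int_0^T\big(q(d_j)+q(d_{j-1})\big)\,dt\le C/N.$$
By (4.1) and (4.4), for $\tau=\tau_j$ the sum of the last three terms of (4.3) is at most
$$C\kappa+\beta T_1+\frac{CC_\beta}{N}+\frac{\eta T_1}{\kappa^N}.$$
Choose $\kappa\le\sigma$ and $\beta$ small, then $N$ large, and finally $\eta$ small. This proves (4.2).

*Step 3: a lower bound for the dissipation.* Put $K=4R^2\|A^{-1}\|$ and $T_1=(K+3)/\alpha$. Consider an $\eta$-curve of duration $T_1$, with $\eta T_1\le1$, and set
$$P(t)=\int_0^tp\,ds=A^{-1}\big(x(0)-x(t)\big).$$
Then $\|P(t)\|\le2R\|A^{-1}\|$. Taking $z=\bar x$ in (2.4), we get
$$\alpha-\eta\le\langle p,x-\bar x\rangle=\langle p,x(0)-\bar x\rangle-a(p,P).$$
The integral of the first term on the right is at most $K$. Consequently,
$$-\int_0^{T_1}a(p,P)\,dt\ge2.$$

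By (2.5), $p=p_\tau+\tau p_\tau'$ and $P(t)=\int_0^tp_\tau\,ds+\tau p_\tau(t)$. Integrating by parts and using (4.1), we obtain
$$2\le C\tau+\int_0^{T_1}\!\!\int_0^t|a(p_\tau(t),p_\tau(s))|\,ds\,dt\le C\tau+\frac{\beta T_1^2}{2}+C_\beta T_1\int_0^{T_1}q(p_\tau)\,dt.$$
Take $\beta=T_1^{-2}$. It follows that there are $c,\tau_*>0$, independent of the curve and of $\eta$, such that
$$\int_0^{T_1}q(p_\tau)\,dt\ge c\qquad(0<\tau\le\tau_*). \tag{4.5}$$

*Step 4: conclusion.* Apply Step 2 with $\sigma=\min\{c/2,\alpha/2,\tau_*\}$, and take $\eta\le1/T_1$. By (4.2) and (4.5), $f$ decreases by at least $\sigma$ along every $\eta$-curve of duration $T_1$. Along a shorter one it increases by at most $\sigma$. Splitting an arbitrary $\eta$-curve into such pieces gives
$$f(x(T))-f(x(0))\le\sigma-\sigma\lfloor T/T_1\rfloor\le\alpha-\sigma T/T_1.$$
This is (2.3), so the method is stable.

Finally, choose the subgradient as a function of the set $\partial f(x)$ alone. By (b), the resulting fields are bounded on bounded sets. They form a local invariant method with symbol $\Phi$. ∎

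## 5. Proofs of Theorems 1.5 and 1.6

*Proof of Theorem 1.5.* In a Hilbert space the Riesz map is admissible. The method given by the subgradient $g$ of least norm is therefore stable, and it is local and invariant. It is regular because $f^0(x,-g)=-\|g\|^2$ and $\|g\|\,\|x-\bar x\|\ge f(x)-f(\bar x)$. These properties survive equivalent renorming. This proves the "if" part of (iii), and the whole theorem when $\dim X\le2$. From now on let $\dim X\ge3$.

(i) The equivalence follows from Theorem 1.4. If $A$ is admissible, then a stable local invariant method exists, so $X$ is reflexive by Section 3.

By the Hartman–Stampacchia theorem [6], the variational inequality for a continuous monotone operator has a solution on every nonempty bounded closed convex subset of a reflexive space. Thus there is $g\in\partial f(x)$ with
$$\langle h-g,Ag\rangle\ge0\quad\text{for all }h\in\partial f(x).$$
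Choose such a $g$ as a function of the set $\partial f(x)$, and put $V_fx=-Ag$. Then $f^0(x,V_fx)=-q(g)\le0$.

(ii) By (A1), $X$ is isomorphic to $X^*$. Suppose that $X$ is not superreflexive. By James's theorem [7], for $n=4^N$ there are $g_1,\dots,g_n$ and $x_1,\dots,x_n$ in the unit balls of $X^*$ and $X$ such that $\langle g_i,x_j\rangle$ equals $1/2$ for $i\le j$ and $0$ for $i>j$.

The averages of the pairs $(g_i,A^{-1}x_i)$ over the 4-adic blocks of indices form a martingale with $N$ steps. It is bounded, independently of $N$, in the Hilbertian seminorm $(q(g)+q(h))^{1/2}$. Martingale differences are orthogonal. Hence for some block the averages $(G_i,H_i)$, $i=1,\dots,4$, over its consecutive quarters lie within $O(N^{-1/2})$ of one another in this seminorm. But
$$a(G_1-G_3,\ H_2-H_4)=1/2.$$
Letting $N\to\infty$ contradicts (A3).

Next suppose that $X$ contains a complemented copy of $\ell^p$ with $p\ne2$. By reflexivity, $p>1$. There are biorthogonal sequences $\{e_i\}\subset X$ and $\{e_i^*\}\subset X^*$, equivalent to the unit vector bases of $\ell^p$ and $\ell^{p'}$. For any signs $\varepsilon_i$, which may depend on $n$, the vectors
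$$g_n=n^{-1/p'}\sum_{i\le n}\varepsilon_ie_i^*,\qquad h_n=n^{-1/p}\sum_{i\le n}\varepsilon_iA^{-1}e_i$$
are bounded and satisfy $a(g_n,h_n)=1$.

Let $r=\min\{p,p'\}<2$. For the vector associated with $\ell^r$, the mean of $q$ over all signs is $O(n^{1-2/r})$. Choose the signs so that $q$ tends to zero along this sequence. The other sequence is weakly null in a copy of $\ell^{r'}$. By Pitt's theorem, every bounded operator from $\ell^{r'}$ into a Hilbert space is compact. So $q$ tends to zero along that sequence too, contrary to (A3).

(iii) Let the method be regular, stable, local and invariant. If $\|g_k\|=1$ and $\langle g_k,\Phi g_k\rangle\to0$, then Lemma 2.3 and C(iii) contradict regularity. Since $\lambda$ is bounded on the unit sphere, it follows that $q(g)\ge c\|g\|^2$ for some $c>0$. Thus $\sqrt q$ is an equivalent Hilbert norm on $X^*$, which is isomorphic to $X$. ∎

*Proof of Theorem 1.6.* Let $(\cdot|\cdot)$ be an inner product on $H$ whose norm $|\cdot|$ is equivalent to the given one. Define a bounded operator $Q:X\to H$ by
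$$(Qz|w)=\omega(w,z)\qquad(w\in H).$$
By assumption $\ker Q=H$, so $Q^2=0$ and $I+Q$ is invertible. By the Hahn–Banach theorem, $Q$ maps $X$ onto $H$.

Define an isomorphism $E:X\to X^*$ by
$$\langle Ez,z'\rangle=\omega(z+Qz,z')=\omega(z,z')+(Qz|Qz'),$$
and let $A=E^{-1}$. Then $a(Ez,Ez')=\langle Ez,z'\rangle$ and $q(Ez)=|Qz|^2$. So (A1) and (A2) hold.

Let $\{z_k\}$ and $\{z_k'\}$ be bounded, with $Qz_k\to0$ and $Qz_k'\to0$. By the open mapping theorem, their distances from $H$ tend to zero. Since $\omega$ vanishes on $H\times H$, we get $a(Ez_k,Ez_k')\to0$. Thus $A$ is admissible, and Theorem 1.5(i) applies.

The space $Z_2$ consists of the pairs $(u,v)$ of real sequences for which
$$\|v\|_2+\Big\|\big(u_i-v_i\log(\|v\|_2/|v_i|)\big)_i\Big\|_2<\infty,$$
where the logarithmic term is zero if $v_i=0$. We use the following facts from [9, 10]. This quasi-norm is equivalent to a norm, which makes $Z_2$ a separable Banach space not isomorphic to a Hilbert space. The form
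$$\omega\big((u,v),(u',v')\big)=\sum_i(u_iv_i'-v_iu_i'),$$
defined first on the dense set of finitely supported pairs, is bounded and induces an isomorphism of $Z_2$ onto its dual.

The subspace $H=\{(u,0):u\in\ell^2\}$ is Hilbertian and coincides with its $\omega$-annihilator. So the first part of the theorem applies. Here $Q(u,v)=(v,0)$, and the equation $Ex'=-f'(x)$ is (1.2). ∎

*Remark.* The spaces in Theorem 1.6 have a Hilbertian subspace with Hilbertian quotient. We do not know whether this is true of every space with an admissible operator.

## 6. Proof of Theorem 1.7

For $z\in X$, define $S(z):H\times\mathbb R\to X$ by $S(z)(v,r)=Jv+rz$. Then (1.3) reads
$$V_fz=-S(z)S(z)^*g.$$
We again verify the hypothesis of Lemma 2.5. Fix $f,R,\alpha$. Below, $C$ denotes constants depending only on $L$, $R$ and $\|J\|$.

Let $\tau\in(0,1)$ and $\delta=\tau^2$. Let $x:[0,T]\to D$ be a $\delta$-trajectory, and let $g(t)\in\partial f(y(t))$ be the subgradient used by the method. Put
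$$\xi(t)=S(x(t))^*g(t)=\big(J^*g(t),\ \langle g(t),x(t)\rangle\big).$$
Then $|\xi|\le C$, $\|x'\|\le C$ and $\|x'+S(x)\xi\|\le C\delta$. Since $\|S(x(t))-S(x(s))\|\le C|t-s|$, averaging gives
$$\|(x')_\tau+S(x)\xi_\tau\|\le C\tau.$$

By (2.5), $(\xi|\xi_\tau)=|\xi_\tau|^2+\frac\tau2\big(|\xi_\tau|^2\big)'$. Lemma 2.6, with $p=g$ and $\eta=2L\delta$, now yields
$$f(x(T))-f(x(0))\le-\int_0^T|\xi_\tau|^2\,dt+C\tau(T+1). \tag{6.1}$$

Since $J$ has dense range, there is $v\in H$ with $L\|Jv-\bar x\|\le\alpha/4$. Put $\zeta=(-v,1)$. If $2L\delta\le\alpha/4$, then (2.4) with $z=\bar x$ gives
$$(\xi|\zeta)=\langle g,x-Jv\rangle\ge\alpha/2\quad\text{a.e.}$$
Hence $(\xi_\tau(t)|\zeta)\ge\alpha/4$ for $t\ge\tau$. For these $t$,
$$|\xi_\tau(t)|^2\ge2\gamma,\qquad\text{where }\gamma=\frac{\alpha^2}{32|\zeta|^2}.$$
By (6.1),
$$f(x(T))-f(x(0))\le-2\gamma(T-\tau)+C\tau(T+1).$$
For $\tau$ small, independently of $x$ and $T$, the right-hand side is at most $\alpha-\gamma T$. Thus the method is stable.

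It remains to consider the minimizing selection. The set $S(x)^*\partial f(x)$ is convex and weakly compact, so it has a unique element $\xi=S(x)^*g$ of least norm. The vector $V_fx=-S(x)\xi$ depends only on $x$ and $\partial f(x)$, so the method is local. Finally,
$$f^0(x,V_fx)=-\min_{h\in\partial f(x)}(S(x)^*h|\xi)=-|\xi|^2\le0,$$
so it is a descent method. ∎
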